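# A Breakdown Radius under Discovery Error, Exact in Polynomial Time for Any Fixed Number of Excess Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The breakdown radius counts the expert orientations that must be wrong before an adjustment set fails. It presumes that the estimated equivalence class is correct. We remove that presumption for one treatment, one outcome and an acyclic set of weighted edge orientations, in the absence of hidden confounders. Discovery error is measured by the *excess* of the true causal order: the number of edges the estimated model gains when it is rewritten in that order. The radius $r(j)$ is the least weight of wrong claims that can change the estimated effect when the excess is at most $j$. We prove that on $n$ variables the minimal independence maps of excess at most $j$ lie in at most $(2n^3)^j$ Markov equivalence classes. This gives an exact $n^{O(j+1)}$ algorithm for $r(j)$, with no bound on degrees, clique sizes or the number of wrong claims. Under the exponential time hypothesis, no algorithm runs in time $f(j)\,n^{o(j)}$. In linear-Gaussian models, budgets below the radius admit a finite-sample confidence interval that needs no faithfulness assumption and remains valid after data-dependent selection. For consistent claims and budgets at or above the radius, no valid interval shrinks at generic distributions.

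## 1 Introduction

An effect estimate obtained through causal discovery has two fallible inputs. The data supply a completed partially directed acyclic graph (CPDAG) $\hat C$, and an expert supplies orientations for some of its edges. An adjustment set $Z$ is read from the two together.

Anonymous (2026) audits the second input. The *breakdown radius* $r_{\rm val}$ of that paper is the fewest orientations that a member of the class $[\hat C]$ must contradict for $Z$ to be invalid in it. It is computed by a search whose worst case is exponential. The paper names discovery error as its first limitation, and notes that its guarantee does not validate intervals once the graph has been chosen from data.

The first input cannot safely be taken as given. A dependence too weak to detect can reverse a strong edge (Robins et al., 2003; Kelly & Mayo-Wilson, 2010). Section 4 exhibits two analyses with the same, arbitrarily large, radius. One missed edge overturns the first while every asserted claim stays true, and lowers the radius of the second by only one.

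We therefore ask how many claims may be wrong when the graph may be wrong too. The obstacle is that a single extra edge can lead to exponentially many equivalence classes, and each class can have exponentially many members. We show that, for a fixed number of extra edges, only polynomially many of those classes matter and each can be searched in polynomial time.

**Contributions.** Throughout there is one treatment and one outcome, and the claims are acyclic orientations of edges of $\hat C$.

- We define a radius $r(j)$ over all causal orders of excess at most $j$. It reduces to $r_{\rm val}$ at $j=0$, and every DAG on the observed variables is covered by some $j$ (Section 4).
- We prove that an arc reversal which adds edges is determined, up to Markov equivalence, by the arc and the added edges. Hence the minimal independence maps of excess at most $j$ occupy at most $(2n^3)^j$ classes, and $r(j)$ is computable in polynomial time for each fixed $j$ (Section 5).
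- We show that the problem is W[1]-hard in $j$. Under the exponential time hypothesis (ETH), the exponent of our algorithm has the right order (Section 6).
- For linear-Gaussian models and consistent claims, $r(j)$ is the exact threshold for valid intervals of root-$N$ length at generic distributions of the fitted model (Section 7).

## 2 Related work

**Robustness of adjustment.** The closest work is Anonymous (2026), whose question we extend beyond a fixed class. It builds on the model-oriented distance of Taeb et al. (2026). Those authors also vary the graph to assess adjustment sets, and compute distances between CPDAGs by A* search. Teh et al. (2025) give a sufficient condition for identification across a supplied list of classes. Padh et al. (2025) bound a causal query over a collection of plausible graphs. We know of no earlier exact polynomial algorithm that lets both the class and the claims be wrong.

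**Orders and independence maps.** Scoring an order by the size of its minimal independence map is the sparsest-permutation principle of Raskutti & Uhler (2018). Our $j$ is the slack allowed in that principle. Arc reversal is classical (Shachter, 1986), and Matzkevich & Abramson (1993) and Peña (2011) use it to build the map for one given order. Lemma 3 is a version of that fact, derived from Chickering (2002). The new step is Lemma 4, which controls all orders at once. Inside a class we use the clique recursion that Wienöbst et al. (2021) introduced for counting DAGs.

**Inference after discovery.** Existing intervals rely on randomised selection (Gradu et al., 2025) or on test inversion over graphs (Strieder & Drton, 2023), among other devices. Zhao (2026) treats one weak edge, with a known superset of the skeleton, correct knowledge and triangle faithfulness. That analysis is much finer than ours in its constants. Theorem 4 allows several errors of both kinds. Its proof uses standard tools: simultaneous coverage (Berk et al., 2013) and a two-point argument (Robins et al., 2003).

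## 3 Preliminaries

All graphs have the same vertex set $V$, of size $n$. We write $|G|$ for the number of edges of $G$, and call a directed edge an *arc*. A vertex is its own ancestor and descendant. For a linear order $\pi$, the set $\mathrm{pre}_\pi(v)$ consists of the vertices before $v$.

**Equivalence and inclusion.** Write $G\le D$ if every d-separation of $D$ holds in $G$. Then $D$ is an *independence map* of $G$, and it has every adjacency of $G$. The relation depends only on equivalence classes, so we also apply it to CPDAGs. An arc $a\to b$ is *covered* if $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$. We use three known facts.

- **(F1)** Two DAGs are equivalent exactly when they share their skeleton and v-structures. The undirected components of a CPDAG are chordal. Its members arise by orienting each component independently, without cycles or v-structures (Andersson et al., 1997). A member containing prescribed arcs can be found, or shown not to exist, in polynomial time (Meek, 1995).
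- **(F2)** Reversing a covered arc gives an equivalent DAG. Moreover, $G\le D$ exactly when a sequence of DAGs leads from $G$ to $D$ by covered reversals and arc additions (Chickering, 2002, Theorem 4).
- **(F3)** Let $\hat C_\pi$ contain $u\to v$ when $u\in\mathrm{pre}_\pi(v)$ and $u,v$ are d-connected in $\hat C$ given $\mathrm{pre}_\pi(v)\setminus\{u\}$. Then $\hat C\le\hat C_\pi$, and $\hat C_\pi$ is a subgraph of every DAG $D\ge\hat C$ that has $\pi$ as a topological order (Pearl, 1988; Peña, 2011). It is the *minimal independence map* for $\pi$.

**Effects.** Let $\mathcal M(D)$ be the set of positive definite covariance matrices of linear-Gaussian models on $D$. If $G\le D$, then $\mathcal M(G)\subseteq\mathcal M(D)$. Almost all parameter values are faithful (Spirtes et al., 2000).

For $S\subseteq V\setminus\{X\}$, let $\beta(S;\Sigma)$ be the coefficient of $X$ in the regression of $Y$ on $\{X\}\cup S$. Set $\beta(S;\Sigma)=0$ if $Y\in S$. For $\Sigma\in\mathcal M(D)$ and any topological order $\pi$ of $D$, the total effect of $X$ on $Y$ is
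$$\tau_D(\Sigma)=\beta(\mathrm{pa}_D(X);\Sigma)=\beta(\mathrm{pre}_\pi(X);\Sigma).\tag{1}$$

**Standing assumptions.** The analyst holds a CPDAG $\hat C$, a member $D_0\in[\hat C]$, and a set $Z$ that is a valid adjustment set for $(X,Y)$ in $D_0$. The claims $\mathcal K$ are orientations of edges of $\hat C$, directed or undirected, and contain no directed cycle. Each claim has a nonnegative rational weight. We write $w(D)$ and $w(\pi)$ for the total weight of the claims that a DAG or an order reverses.

We call the claims *consistent* if $w(D_0)=0$. This holds when $D_0$ is taken from the analyst's Meek closure. The algorithm does not need it, so an elicited ordering that conflicts with $\hat C$ requires no repair.

**Adjustment.** Let $\mathrm{Forb}$ be the set of descendants in $D_0$ of the vertices other than $X$ on directed paths from $X$ to $Y$. Let $D_0^{b}$ be $D_0$ without the first arc of each such path. A set $S\subseteq V\setminus\{X,Y\}$ is valid in $D_0$ exactly when it avoids $\mathrm{Forb}$ and d-separates $X$ and $Y$ in $D_0^b$ (Perković et al., 2018).

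## 4 Causal orders and the breakdown radius under discovery error

By (1), the effect is determined by the distribution and the causal order. We therefore measure both kinds of error on the order.

**Definition 1 (Excess).** The *excess* of an order $\pi$ is $\mathrm{ex}(\pi)=|\hat C_\pi|-|\hat C|$. A DAG is *within budget* $(j,k)$ if it has a topological order $\pi$ with $\mathrm{ex}(\pi)\le j$ and $w(\pi)\le k$.

**Definition 2 (Radius).** A set $S\subseteq V\setminus\{X\}$ is *safe* if $\beta(S;\Sigma)=\tau_{D_0}(\Sigma)$ for all $\Sigma\in\mathcal M(\hat C)$. The right side is the analyst's estimand $\beta(Z;\Sigma)$. An order $\pi$ *fails* if $\mathrm{pre}_\pi(X)$ is unsafe. The radius at excess $j$ is
$$r(j)=\min\{\,w(\pi):\ \mathrm{ex}(\pi)\le j,\ \pi\text{ fails}\,\},\qquad \min\emptyset=\infty .\tag{2}$$

**Lemma 1 (Failure is graphical).** *A set $S$ is unsafe if and only if (i) it meets $\mathrm{Forb}$, or (ii) $Y\notin S$ and $X,Y$ are d-connected given $S$ in $D_0^b$. In that case $\beta(S;\Sigma)\ne\tau_{D_0}(\Sigma)$ for almost all parameters of $D_0$.*

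The radius is therefore a graphical quantity, and it is the same for every $Z$ valid in $D_0$.

**Lemma 2 (Orders and missed edges).**
$$r(j)=\min\{\,w(D):\ \hat C\le D,\ |D|\le|\hat C|+j,\ \mathrm{pa}_D(X)\text{ is unsafe}\,\}.$$
*In particular, $r(0)=\min\{w(D):D\in[\hat C],\ Z\text{ is invalid in }D\}$.*

With unit weights on the closure orientations, the last expression is $r_{\rm val}$ (Anonymous, 2026, Corollary 1(c)). With unit weights on the asserted claims, it is that paper's claim radius.

*Remark 1 (Reading the excess).* Suppose every dependence that $\hat C$ asserts is real, so that $\hat C\le D^*$ for the true DAG $D^*$. Then by (F3) the true order has excess at most the number of missed edges.

Many errors cost nothing. If $D^*$ is a supergraph or a subgraph of a member of $[\hat C]$, it has an order of excess zero, however many edges were missed or invented. A missed edge of this kind can invalidate $Z$, but the resulting bias is bounded by the lack of fit (Theorem 4). The radius addresses bias that remains when the fit is perfect.

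**A running example.** Let $Y$ be adjacent only to $X$, let $X\to Y$ in $D_0$, and take $Z=\emptyset$ and unit weights. By Lemma 1, an order fails exactly when $Y$ precedes $X$.

First let $\hat C$ be the path $V_1-\dots-V_m-X-Y$, with its first $m$ edges claimed to point towards $X$. Then $r(0)=m$. The order $V_1,\dots,V_m,Y,X$ respects every claim and needs only the extra edge $V_m\to Y$. Hence $r(1)=0$.

Now let $V_1,\dots,V_m,X$ form a clique, with claims $V_i\to X$. In a failing order, each $V_i$ after $X$ costs a claim, and each $V_i$ before $X$ costs an edge to $Y$. Every split is attained by an order that starts with $Y$. Hence $r(j)=\max(m-j,0)$.

## 5 Exact computation by reversal search

Lemma 2 suggests visiting every class above $\hat C$ with at most $j$ extra edges. There are too many of them. Let $\hat C$ be a clique together with an isolated vertex $u$. Adding $u\to v$ gives a different class for each of the $2^{n-2}$ parent sets of $v$. We avoid these classes by adding an edge only when a reversal requires it. The proofs are in Appendices B and C.

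Call an arc $a\to b$ of a DAG $H$ *reversible* if it is the only directed path from $a$ to $b$. Put
$$A=\mathrm{pa}_H(a),\qquad B=\mathrm{pa}_H(b)\setminus\{a\}.$$
The *reversal* $H^{ab}$ gives $b$ the parents $A\cup B$, gives $a$ the parents $A\cup B\cup\{b\}$, and changes nothing else. It is a DAG with $H\le H^{ab}$. It has one new edge for each vertex of the *fill set* $A\triangle B$.

**Lemma 3 (Reversals suffice).** *Every $\hat C_\pi$ is obtained from $D_0$ by a sequence of reversals.*

A reversal with an empty fill set stays inside its class. Such moves can change the parents of $a$ and $b$ in exponentially many ways. The next lemma says that none of this freedom remains once a nonempty fill set is specified.

**Lemma 4 (Rigidity).** *Fix a CPDAG $C$, vertices $a,b$ and a nonempty set $F$. Consider the members $H\in[C]$ in which $a\to b$ is reversible with fill set $F$. All of them have the same sets $A$ and $B$, and their reversals $H^{ab}$ are Markov equivalent. In polynomial time one can construct this class, or decide that no such $H$ exists.*

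**Theorem 1 (Few classes).** *For every CPDAG $\hat C$ and every $j\ge0$, one can compute in time $(2n^3)^j n^{O(1)}$ a list $\mathcal L_j$ of at most $(2n^3)^j$ CPDAGs such that:*

*(a) every $C\in\mathcal L_j$ satisfies $\hat C\le C$ and $|C|\le|\hat C|+j$;*

*(b) whenever $\mathrm{ex}(\pi)\le j$, the class of $\hat C_\pi$ is in $\mathcal L_j$.*

An exponent linear in $j$ is necessary. If $\hat C$ consists of $n/3$ disjoint v-structures, shielding any $j$ of them gives $\binom{n/3}{j}$ classes of minimal maps.

It remains to search one class. A recursion over its maximal cliques reduces the problem to choosing which members of a clique $Q$ precede $X$. The weight of that choice is a cut function. Since $Q$ lacks at most $j$ edges in $D_0$, every unsafe choice has a small witness.

**Lemma 5 (Small witnesses).** *Let $\Pi$ and $Q$ be disjoint, with $X\in Q$. Suppose at most $j$ pairs in $Q$ are nonadjacent in $D_0$. In time $n^{O(1+\sqrt j)}$ one can list pairs $(I,O)$ of disjoint subsets of $Q\setminus\{X\}$ with the following property. For $T\subseteq Q\setminus\{X\}$, the set $\Pi\cup T$ is unsafe if and only if some listed pair has $I\subseteq T$ and $O\cap T=\emptyset$.*

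> **Algorithm 1.** The radius $r(j)$
>
> 1. Start from $\hat C$. From each class $C$ reached, apply Lemma 4 to every $(a,b,F)$ with $F\neq\emptyset$ and $|C|+|F|\le|\hat C|+j$.
> 2. In each class reached, find the lightest member in which $\mathrm{pa}(X)$ is unsafe. Use the recursion of Appendix C, with one minimum cut for each pair of Lemma 5.
> 3. Return the least weight found, with a topological order of its DAG as witness.

**Theorem 2 (Exact computation).** *Under the standing assumptions, Algorithm 1 computes $r(j)$ using $2^j n^{3j+O(1+\sqrt j)}$ arithmetic operations. When $r(j)<\infty$, it also returns an order attaining it.*

The bound does not depend on the value of the radius. At $j=0$ it shows that $r_{\rm val}$ needs no exponential search. On sparse graphs, small $j$ is all that is needed.

**Corollary 1 (Bounded in-degree).** *Suppose the claims are consistent and have unit weights, $X$ is an ancestor of $Y$ in $D_0$, and $D_0$ has in-degree at most $d$. Then $r(2d-1)\le1$. Hence all values $r(j)\ge2$ are found in time $n^{O(d)}$.*

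## 6 The exponent must grow with the excess

**Theorem 3 (Lower bound).** *Deciding whether $r(j)\le k$ is NP-hard, and W[1]-hard with parameter $j$. Under ETH it cannot be done in time $f(j)\,n^{o(j)}$ for any computable $f$. This holds even when $\hat C$ is undirected, $Z=\emptyset$, and the claims are consistent and have unit weights.*

The reduction (Appendix D) elaborates the second running example. Each excess edge lets one variable keep its claimed position. The saving is largest when the variables so kept are tied to one another by claims, so the best use of $j$ edges finds a densest set of $j$ vertices.

## 7 From breakdown to coverage: the radius on the effect scale

**Assumption 1 (Linear-Gaussian sampling).** The data are $N$ independent draws from a centred linear-Gaussian model on an arbitrary DAG $D^*$ over $V$. Its covariance is $\Sigma^*\succ0$ and its total effect is $\tau^*$.

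Let $\hat\Sigma$ be the sample second-moment matrix, and let $\Sigma_0\in\mathcal M(\hat C)$ be any fitted covariance. Fix $\alpha\in(0,1)$, and suppose that
$$\eta=\frac{\sqrt n+\sqrt{2\log(2/\alpha)}}{\sqrt N}<1.$$
Define
$$\kappa=\Big(\frac{1+\eta}{1-\eta}\Big)^2\,\frac{\lambda_{\max}(\Sigma_0^{-1}\hat\Sigma)}{\lambda_{\min}(\Sigma_0^{-1}\hat\Sigma)},\qquad
\mathcal I=\beta(Z;\Sigma_0)\pm\frac{\kappa-1}{2\sqrt\kappa}\sqrt{(\Sigma_0)_{YY}\,(\Sigma_0^{-1})_{XX}}.\tag{3}$$

**Theorem 4 (The radius is the threshold for inference).** *Under Assumption 1 the following hold.*

*(a) With probability at least $1-\alpha$, we have $\tau^*\in\mathcal I$ simultaneously for all choices of $(\hat C,D_0,\mathcal K,w,Z,\Sigma_0,j,k)$ such that $k<r(j)$ and $D^*$ is within budget $(j,k)$.*

*(b) Fix $\hat C$ and $\Sigma\in\mathcal M(\hat C)$. If $\Sigma^*=\Sigma+O(N^{-1/2})$ and $\Sigma_0$ is the maximum likelihood fit, then $\mathcal I$ has length $O_P(N^{-1/2})$.*

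*(c) Fix the analyst's inputs, with consistent claims, and a finite $k\ge r(j)$. For almost every $\Sigma\in\mathcal M(\hat C)$ there is $\delta>0$ such that the following holds for every $N$. Any interval with coverage $1-\alpha$ over all faithful models within budget $(j,k)$ has length at least $\delta$ with probability at least $1-2\alpha$ under $\Sigma$.*

Because (a) is simultaneous, the graph, the claims and the adjustment set may all be chosen after seeing the data. Beyond the radius one can still report every possible effect, in the manner of IDA (Maathuis et al., 2009).

**Proposition 1 (Possible effects).** *For each $(j,k)$, one can list a family $\mathcal P$ of parent sets of $X$, without repetition and with delay $(2n^3)^jn^{O(1)}$, that has the following property. For every $\Sigma\in\mathcal M(\hat C)$, the effects of the linear-Gaussian models with covariance $\Sigma$ that are within budget $(j,k)$ are exactly $\{\beta(S;\Sigma):S\in\mathcal P\}$.*

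## 8 Limitations and Conclusion

**Limitations.** *Budget.* The pair $(j,k)$ is a sensitivity parameter, and the data do not estimate it. *Scope.* We do not treat joint interventions, hidden confounders, cyclic claim sets, or claims about nonadjacent pairs. *Cost.* The upper and lower bounds match only up to a constant factor in the exponent, and the family of Proposition 1 can be exponentially large. *Interval.* The interval (3) is conservative and needs more samples than variables. *Evidence.* We report no implementation or experiments.

**Conclusion.** An adjustment estimate can be audited against errors in the discovered graph and in the expert's claims together. For fixed excess the audit is exact and takes polynomial time, because the nearly sparsest orders occupy few equivalence classes. In the linear-Gaussian model with consistent claims, the same number marks where shrinking valid intervals generically cease to exist.

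## References

Andersson, S. A., Madigan, D., and Perlman, M. D. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25, 1997.

Anonymous. A diagnostic radius for knowledge-induced causal effect estimation. arXiv:2612.29594, 2026.

Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. Valid post-selection inference. *Annals of Statistics*, 41, 2013.

Chen, J., Huang, X., Kanj, I. A., and Xia, G. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72, 2006.

Chickering, D. M. Optimal structure identification with greedy search. *JMLR*, 3, 2002.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Gradu, P., Zrnic, T., Wang, Y., and Jordan, M. I. Valid inference after causal discovery. *JASA*, 2025.

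Kelly, K. T. and Mayo-Wilson, C. Causal conclusions that flip repeatedly and their justification. In *UAI*, 2010.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. Independence properties of directed Markov fields. *Networks*, 20, 1990.

Maathuis, M. H., Kalisch, M., and Bühlmann, P. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37, 2009.

Matzkevich, I. and Abramson, B. Deriving a minimal I-map of a belief network relative to a target ordering of its nodes. In *UAI*, 1993.

Meek, C. Causal inference and causal explanation with background knowledge. In *UAI*, 1995.

Padh, K., Li, Z., Casolo, C., and Kilbertus, N. Your assumed DAG is wrong and here's how to deal with it. In *CLeaR*, 2025.

Pearl, J. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

Peña, J. M. Finding consensus Bayesian network structures. *JAIR*, 42, 2011.

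Perković, E., Textor, J., Kalisch, M., and Maathuis, M. H. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR*, 18, 2018.

Raskutti, G. and Uhler, C. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7, 2018.

Robins, J. M., Scheines, R., Spirtes, P., and Wasserman, L. Uniform consistency in causal inference. *Biometrika*, 90, 2003.

Shachter, R. D. Evaluating influence diagrams. *Operations Research*, 34, 1986.

Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

Strieder, D. and Drton, M. Confidence in causal inference under structure uncertainty in linear causal models with equal variances. *Journal of Causal Inference*, 11, 2023.

Taeb, A., Guo, F. R., and Henckel, L. Model-oriented graph distances via partially ordered sets. arXiv:2511.10625, 2026.

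Teh et al. Towards robust causal effect identification beyond Markov equivalence. arXiv:2506.15561, 2025.

Wienöbst, M., Bannach, M., and Liśkiewicz, M. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. In *AAAI*, 2021.

Zhao, R. How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256, 2026.

## A Proofs for the radius

**Proof of Lemma 1.** Suppose first that $Y\in S$. Then $\beta(S;\cdot)=0$, so $S$ is unsafe exactly when $D_0$ has a directed path from $X$ to $Y$. If it has one, then $Y\in\mathrm{Forb}$. If it has none, then $\mathrm{Forb}=\emptyset$. This agrees with the statement.

Now let $Y\notin S$. If neither (i) nor (ii) holds, then $S$ is valid in $D_0$ and hence safe.

Suppose (ii) holds. Take a model faithful to $D_0^b$, regarded as a model on $D_0$ with some zero coefficients. Its total effect is $0$, while $\beta(S;\Sigma)\neq0$.

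Suppose (i) holds. Take a directed path $p$ from $X$ to $Y$ on which some vertex other than $X$ has a descendant in $S$. Use unit noise variances, and give coefficient $1$ to the arcs of $p$. There are two cases.

- If $S$ meets $p$, set all other coefficients to $0$. The effect is $1$ and $\beta(S;\Sigma)=0$.
- Otherwise take a shortest directed path from $p-X$ to $S$, say from $m$ to $s$. It meets $p$ only in $m$, and $S$ only in $s$. Give its arcs coefficient $1$ too, and all remaining arcs coefficient $0$. Then $m=X+e_0$, $s=m+e_1$ and $Y=m+e_2$. The variables $X,e_0,e_1,e_2$ and $S\setminus\{s\}$ are independent, and $e_0,e_1$ are nondegenerate. So $E[Y\mid X,S]=X+\lambda(s-X)$, where $\lambda=\mathrm{var}(e_0)/\mathrm{var}(e_0+e_1)>0$. The effect is $1$ and $\beta(S;\Sigma)=1-\lambda$.

Finally, $\beta(S;\Sigma)-\tau_{D_0}(\Sigma)$ is a rational function of the parameters. If it is not identically zero, it is nonzero almost everywhere. ∎

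**Proof of Lemma 2.** Let $D\ge\hat C$ have topological order $\pi$. Every claimed pair is adjacent in $D$, so $w(D)=w(\pi)$. Since $\mathcal M(\hat C)\subseteq\mathcal M(D)$, equation (1) shows that $\mathrm{pa}_D(X)$ is unsafe exactly when $\pi$ fails. By (F3), $\mathrm{ex}(\pi)\le|D|-|\hat C|$, with equality for $D=\hat C_\pi$. The two minima therefore agree.

For $j=0$, (F2) forces $D\in[\hat C]$. Then $\mathrm{pa}_D(X)$ is safe exactly when $\tau_D=\beta(Z;\cdot)$ on $\mathcal M(D)$. The proof of Lemma 1 applies to any DAG in place of $D_0$. Applied to $D$, it shows that this identity holds exactly when $Z$ is valid in $D$. ∎

## B The structure of nearly sparsest orders

We first justify the stated properties of $H^{ab}$. If $a\to b$ is reversible, no vertex of $A\cup B$ is a descendant of $a$. So $H$ has a topological order that lists the nondescendants of $a$, then $a$, then $b$, then the rest.

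Form $H^+$ by adding the arcs from $B\setminus A$ to $a$ and from $A\setminus B$ to $b$. They respect this order and join previously nonadjacent vertices. The arc $a\to b$ is covered in $H^+$, and reversing it gives $H^{ab}$. By (F2), $H^{ab}$ is a DAG equivalent to $H^+$, and $H\le H^{ab}$.

**Proof of Lemma 3.** By (F2) and (F3), there is a sequence $D_0=G_0,G_1,\dots,G_t=\hat C_\pi$ of covered reversals and additions. We maintain a subgraph $H$ of $G_i$ that is obtained from $D_0$ by reversals, starting from $H=D_0$.

If the next step adds an arc, or reverses an arc absent from $H$, keep $H$.

Otherwise the step reverses an arc $a\to b$ of $H$ that is covered in $G_i$. A second directed path from $a$ to $b$ in $G_i$ would enter $b$ through a parent of $a$, giving a cycle. So the arc is reversible in $G_i$, and hence in $H$. Also $A\cup B\subseteq\mathrm{pa}_{G_i}(a)$, so $H^{ab}$ is a subgraph of $G_{i+1}$. Replace $H$ by $H^{ab}$.

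At the end, $H$ is a subgraph of $\hat C_\pi$ with $\hat C\le H$. By (F3), $H=\hat C_\pi$. ∎

**Proof of Lemma 4.** Let $H$ be as in the statement.

*The sets $A$ and $B$ are determined.* A vertex of $A\setminus B$ is adjacent to $a$ and not to $b$. A vertex of $B\setminus A$ is adjacent to $b$ and not to $a$. So $F$ and the skeleton determine these two sets.

It remains to find $A\cap B$, which consists of common neighbours of $a$ and $b$. Let $x$ be a common neighbour. If $x\to a$, then $x\to b$ by acyclicity. If $a\to x$, then $b\to x$ by reversibility. Thus $x$ is either a common parent or a common child.

Fix $y\in F$. Write $\{a,b\}=\{c,c'\}$, where $y\to c$ and $y$ is not adjacent to $c'$. Note that $x\ne y$.

- Suppose $x$ is not adjacent to $y$. Then $x$ is a common parent exactly when $y\to c\leftarrow x$ is a v-structure.
- Suppose $x$ is adjacent to $y$. If $x$ is a common child, then $y\to c\to x$ forces $y\to x$, so $y\to x\leftarrow c'$ is a v-structure. If $x$ is a common parent, then $x\to c'$ and this v-structure is absent.

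In both cases the status of $x$ is read from the v-structures, which depend only on $C$.

*The resulting class is determined.* Let $H'\in[C]$ be any member with $\mathrm{pa}(a)=A$ and $\mathrm{pa}(b)=B\cup\{a\}$. The arc $a\to b$ is reversible in $H'$ exactly when no $q\in B\setminus A$ is a descendant of $a$. Since $A=\mathrm{pa}(a)$, this says that each such $q$ is d-separated from $a$ given $A$. That statement holds in $H$, and therefore in $H'$.

The DAGs $H^+$ and $H'^+$ have the same skeleton. They have the same parents at $a$ and at $b$, and so the same v-structures centred there. At any other centre, their v-structures are those of $C$ whose endpoints remain nonadjacent. By (F1) they are equivalent, and hence so are $H^{ab}$ and $H'^{ab}$.

*Construction.* Reject unless each vertex of $F$ lies outside $\{a,b\}$ and is adjacent to exactly one of them. Compute $A$ and $B$ by the rules above. Use (F1) to look for a member $H'$ with these parent sets. Return the class of $H'^{ab}$ if $H'$ exists and $a\to b$ is reversible in it, and reject otherwise. By the preceding paragraphs, this succeeds exactly when some $H$ exists. ∎

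**Proof of Theorem 1.** Let $\mathcal L_j$ consist of the classes reached in step 1 of Algorithm 1. Part (a) holds because each step moves up in $\le$ and adds exactly $|F|$ edges.

For (b), take the sequence given by Lemma 3. The sizes of its fill sets sum to $\mathrm{ex}(\pi)\le j$. A reversal with an empty fill set preserves the class. By Lemma 4, every other reversal leads to the class that the search constructs from its triple $(a,b,F)$.

To count, encode a sequence of triples by writing $(a,b,y)$ for each $y\in F$ and marking where each triple ends. There are at most $2^{i-1}n^{3i}$ sequences of total fill $i\ge1$. So the search tries at most
$$1+\sum_{i=1}^j2^{i-1}n^{3i}\le(2n^3)^j$$
sequences, each at polynomial cost. ∎

## C Computation inside one class

**Proof of Lemma 5.** For a set $S$, let $\Gamma(S)$ be the moral graph of the subgraph of $D_0^b$ induced by the ancestors of $S\cup\{X,Y\}$. This graph grows with $S$. By the moralisation criterion (Lauritzen et al., 1990), condition (ii) of Lemma 1 says that $\Gamma(S)$ has an $X$–$Y$ path with no vertex in $S$.

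List two kinds of pairs:

1. $(I,\emptyset)$, where $|I|\le1$ and $\Pi\cup I$ meets $\mathrm{Forb}$.
2. $(I,O)$, where $|I|,|O|\le2+\sqrt{2j}$ and $\Gamma(\Pi\cup I)$ has an $X$–$Y$ path that avoids both $\Pi$ and $Q\setminus(O\cup\{X\})$.

This takes the stated time. If $T$ matches a pair of the first kind, then $\Pi\cup T$ satisfies (i). If it matches a pair of the second kind, the path lies in $\Gamma(\Pi\cup T)$ and avoids $\Pi\cup T$, so (ii) holds.

Conversely, let $S=\Pi\cup T$ be unsafe. Under (i), a pair of the first kind matches. Under (ii), we build a pair of the second kind.

Let $I$ be the set of sinks of the induced subgraph $D_0[T]$. This subgraph avoids $X$, so it is also a subgraph of $D_0^b$. Every vertex of $T$ is therefore an ancestor of $I$ in $D_0^b$, which gives $\Gamma(\Pi\cup I)=\Gamma(S)$. The sinks are pairwise nonadjacent, so $\binom{|I|}2\le j$.

Take a shortest $X$–$Y$ path in $\Gamma(S)-S$, and let $O$ be its set of vertices in $Q\setminus\{X\}$. Then $O\cap T=\emptyset$. If $O\neq\emptyset$, at most $|O|-1$ pairs in $O$ are adjacent in $\Gamma(S)$, because the path has no chord. Any pair in $O$ that is adjacent in $D_0$ is adjacent in $\Gamma(S)$. Hence $\binom{|O|-1}2\le j$.

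Both sets have size at most $2+\sqrt{2j}$, so $(I,O)$ is listed. ∎

**Blocks.** Let $U$ be an undirected component of a CPDAG $C$. A *block* is either the whole vertex set of $U$, or a connected component of $U-\Omega$ for a maximal clique $\Omega$ of $U$. A chordal graph has at most $n$ maximal cliques, so there are at most $n^2+1$ blocks. The set $N(R)$ of outside neighbours of a block $R$ in $U$ is a clique, possibly empty.

An orientation of $U[R]$ is *admissible* if it is acyclic and has no v-structure when the edges from $N(R)$ are directed into $R$. A *head* of $R$ is a nonempty $Q\subseteq R$ such that $N(R)\cup Q$ is a maximal clique of $U$. The components of $U[R\setminus Q]$ are components of $U-(N(R)\cup Q)$, so they are smaller blocks.

The following is a form of the recursion of Wienöbst et al. (2021).

**Lemma 6.** *The admissible orientations of a block $R$ are exactly those obtained as follows. Choose a head $Q$ and any linear order of $Q$. Direct all edges between $Q$ and $R\setminus Q$ away from $Q$. Orient each component of $U[R\setminus Q]$ admissibly.*

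*Proof.* Such an orientation is acyclic. The parents of a vertex of $Q$ lie in the clique $N(R)\cup Q$. The parents of any other vertex are pairwise adjacent, by admissibility in its component. So the orientation is admissible.

Conversely, take an admissible orientation and a source $s$ of $U[R]$. A shortest path in $U[R]$ from $s$ has no chord and hence no collider, so it is directed. Let $z\in N(R)$ be adjacent to $v\in R$. Then $z$ is adjacent to every parent of $v$ in $R$. Moving backwards along a directed path from $s$ to $v$ shows that $z$ is adjacent to $s$.

Start with $Q=\{s\}$. We keep two invariants: $N(R)\cup Q$ is a clique, and no arc enters $Q$ from $R\setminus Q$.

Suppose some vertex of $R\setminus Q$ is adjacent to all of $N(R)\cup Q$. Let $v$ be the first such vertex in a topological order. Every vertex of $N(R)\cup Q$ is a parent of $v$. A parent of $v$ in $R\setminus Q$ would be adjacent to all of them and would precede $v$, so there is none. We may therefore add $v$ to $Q$.

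When no such vertex remains, the clique is maximal in $U$, because every neighbour of $s$ lies in $R\cup N(R)$. So $Q$ is a head. The orientation is admissible on each remaining component, since all edges from $N(R)\cup Q$ point into it. ∎

**Proof of Theorem 2.** Fix $C\in\mathcal L_j$ and a family $\mathcal S$ of vertex sets. We minimise $w(D)$ over the members $D\in[C]$ with $\mathrm{pa}_D(X)\in\mathcal S$. The arcs of $C$ contribute a constant. By (F1), the undirected components are oriented independently.

*Blocks without a constraint.* Let $f(R)$ be the least weight of claims inside $R$ reversed by an admissible orientation. Let $c(R,Q)$ be the weight of the claims directed from $R\setminus Q$ to $Q$. The claims are acyclic, so $Q$ can be ordered at no cost. Lemma 6 gives
$$f(R)=\min_Q\Big\{c(R,Q)+\sum_{R'}f(R')\Big\},$$
where $Q$ ranges over heads and $R'$ over the components of $U[R\setminus Q]$.

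*Blocks containing $X$.* An admissible orientation of such a block determines all parents of $X$. They are its parents in $C$, its neighbours in $N(R)$, and its parents in $R$. Let $g(R)$ be the minimum subject to this set lying in $\mathcal S$. It obeys the same recursion, with two changes.

If $X\notin Q$, use $g(R')$ in place of $f(R')$ for the component containing $X$.

If $X\in Q$, put $\Pi=\mathrm{pa}_C(X)\cup N(R)$. The parents of $X$ are $\Pi\cup T$, where $T$ is the part of $Q$ placed before $X$. This placement reverses every claim from $Q\setminus T$ to $T\cup\{X\}$; call their weight $\mathrm{cut}(T)$. By acyclicity, the parts before and after $X$ can be ordered at no further cost. So we add the term
$$h(\Pi,Q)=\min\{\mathrm{cut}(T):\ T\subseteq Q\setminus\{X\},\ \Pi\cup T\in\mathcal S\}.$$

*Computing $h$.* Form a network from the claims inside $Q$, with their weights as capacities. Split $X$ into a source that carries its outgoing claims and a sink that carries its incoming claims. Then $\mathrm{cut}(T)$ is the capacity of the cut whose sink side is $T$ together with the sink. The constraints $I\subseteq T$ and $O\cap T=\emptyset$ are imposed by merging $I$ into the sink and $O$ into the source.

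Now let $\mathcal S$ be the family of unsafe sets. The set $Q$ is a clique of $C$, and $C$ has at most $j$ adjacencies that $D_0$ lacks. By Lemma 5, $h(\Pi,Q)$ is the least of $n^{O(1+\sqrt j)}$ minimum cuts. There are polynomially many blocks and heads, so one class takes $n^{O(1+\sqrt j)}$ operations. Tracing back the choices gives a minimising DAG.

*Correctness.* By Theorem 1(a) and Lemma 2, the minimum over $\mathcal L_j$ is at least $r(j)$. If $\pi$ attains (2), then $\hat C_\pi$ is among the DAGs searched by Theorem 1(b), so the minimum is at most $r(j)$. By the proof of Lemma 2, any topological order of a minimising DAG attains (2). ∎

**Proof of Corollary 1.** Among the children of $X$ that are ancestors of $Y$ in $D_0$, let $b$ be the first in a topological order. A second directed path from $X$ to $b$ would pass through an earlier such child. So $X\to b$ is reversible.

The reversal adds at most $d+(d-1)$ edges and reverses one arc of $D_0$. It makes $b\in\mathrm{Forb}$ a parent of $X$. Lemmas 1 and 2 give $r(2d-1)\le1$. Since $r$ is nonincreasing, it suffices to apply Theorem 2 for $j<2d-1$. ∎

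## D Proof of the lower bound

**Proof of Theorem 3.** We reduce from Clique. Take a graph on $U=\{1,\dots,m\}$ with edge set $E$, and let $1\le j\le m$. Let $\ell(u)$ be the number of neighbours of $u$ that are smaller than $u$. Let $e(T)$ be the number of edges inside $T$.

*The instance.* Add a set $W=\{b_1,\dots,b_{2m}\}$ and the vertices $X,Y$. Let $\hat C$ be the undirected graph whose maximal cliques are $U\cup W$, $W\cup\{X\}$ and $\{X,Y\}$. It is chordal, and so is a CPDAG. Let $D_0$ orient it by the order $U,W,X,Y$, with $U$ increasing.

The claims have unit weight. They are $u\to v$ for each $uv\in E$ with $u<v$, and $u\to b_i$ for each $u\in U$ and $i\le m+\ell(u)$. All of them hold in $D_0$. They force $b_1\to X\to Y$, so $Z=\emptyset$ is valid in every member of $[\hat C]$ that satisfies them. By Lemma 1, an order fails exactly when $Y$ precedes $X$.

For $T\subseteq U$, let $\phi(T)$ count the claims from $U\setminus T$ to $T\cup W$. Then
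$$\phi(T)=\sum_{u\notin T}\big(m+\ell(u)\big)+\sum_{v\in T}\ell(v)-e(T)=m(m-|T|)+|E|-e(T).$$
We show that $r(j)=\min_{|T|\le j}\phi(T)$.

*Upper bound.* Consider the order $Y,X,T,W,U\setminus T$, with each part increasing. It fails, and it reverses exactly $\phi(T)$ claims.

Add to $\hat C$ the edges between $X$ and $T$. Orienting the enlarged graph by this order creates no v-structure. Orienting it by the order $U,W,X,Y$ creates none either, and gives a supergraph of $D_0$. The two orientations are equivalent, so both are independence maps of $\hat C$. By (F3), the excess of the failing order is at most $|T|$.

*Lower bound.* Let $\pi$ be a failing order with $\mathrm{ex}(\pi)\le j$. We use the following observation twice. If $p\to q\to p'$ in $D_0$ and $q$ follows both $p$ and $p'$ in $\pi$, then $p$ and $p'$ are adjacent in $\hat C_\pi$. This holds because $q$ is outside the conditioning set in (F3).

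Apply it to $b\to X\to Y$. Each $b\in W$ that precedes $X$ contributes an extra edge to $Y$. Since $j<2m$, the last vertex $b^*$ of $W$ follows $X$.

Let $T$ be the set of vertices of $U$ that precede $b^*$. Apply the observation to $u\to b^*\to X$. Each $u\in T$ contributes an extra edge to $X$, so $|T|\le j$. Every vertex of $U\setminus T$ follows all of $T\cup W$, so $w(\pi)\ge\phi(T)$.

*Conclusion.* Enlarging $T$ decreases $\phi$. Therefore
$$r(j)=m(m-j)+|E|-\max_{|T|=j}e(T).$$
The graph has a clique of size $j$ exactly when $r(j)\le m(m-j)+|E|-\binom j2$. The reduction preserves $j$ and has $n=3m+2$. Clique is NP-hard and W[1]-hard, and under ETH it has no $f(j)\,m^{o(j)}$ algorithm (Chen et al., 2006). ∎

## E Proofs on the effect scale

**Proof of Theorem 4(a).** The singular values of an $N\times n$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt n+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Hence, with probability at least $1-\alpha$,
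$$(1-\eta)^2\,\Sigma^*\preceq\hat\Sigma\preceq(1+\eta)^2\,\Sigma^*.$$
This event involves none of the analyst's choices. On it, for every $\Sigma_0$ there is $c>0$ with
$$c\,\Sigma_0\preceq\Sigma^*\preceq c\kappa\,\Sigma_0.\tag{4}$$

Let $\pi$ be a topological order of $D^*$ with $\mathrm{ex}(\pi)\le j$ and $w(\pi)\le k<r(j)$. Then $S=\mathrm{pre}_\pi(X)$ is safe, so $\beta_0:=\beta(S;\Sigma_0)$ equals $\beta(Z;\Sigma_0)$. By (1), $\tau^*=\beta(S;\Sigma^*)$. If $Y\in S$, both are zero and we are done.

Suppose $Y\notin S$. Under $\Sigma_0$, put
$$\sigma_X^2=\mathrm{var}(X\mid S)\ge1/(\Sigma_0^{-1})_{XX},\qquad\sigma_Y^2=\mathrm{var}(Y\mid X,S)\le(\Sigma_0)_{YY}.$$
Given $S$, the pair $\big(X/\sigma_X,\ (Y-\beta_0X)/\sigma_Y\big)$ has identity covariance under $\Sigma_0$. Let $M$ be its conditional covariance under $\Sigma^*$. Then
$$\tau^*-\beta_0=\frac{\sigma_Y}{\sigma_X}\cdot\frac{M_{12}}{M_{11}}.$$

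A Gaussian conditional variance is a minimum of variances of linear combinations. So (4) places the eigenvalues of $M$ in $[c,c\kappa]$. We finish with the usual Wielandt-type argument. The matrix $(M-c\,\mathrm{Id})(c\kappa\,\mathrm{Id}-M)$ is positive semidefinite. With $z=c/M_{11}$, its first diagonal entry gives
$$\Big(\frac{M_{12}}{M_{11}}\Big)^2\le(1+\kappa)z-\kappa z^2-1\le\frac{(\kappa-1)^2}{4\kappa}.$$
Hence $\tau^*\in\mathcal I$. ∎

**Proof of Theorem 4(b).** The maximum likelihood fit regresses each variable on its parents in $D_0$. It is a smooth function of $\hat\Sigma$ that fixes every point of $\mathcal M(\hat C)$. Since $\hat\Sigma=\Sigma+O_P(N^{-1/2})$, we also have $\Sigma_0=\Sigma+O_P(N^{-1/2})$. Thus $\kappa=1+O_P(N^{-1/2})$, and the remaining factor in (3) is bounded in probability. ∎

**Proof of Theorem 4(c).** Let $\pi$ attain $r(j)$, and put $D=\hat C_\pi$. Both $D$ and $D_0$ are within budget. Almost every $\Sigma\in\mathcal M(\hat C)$ is faithful to $D_0$ and, by Lemma 1, has
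$$2\delta:=|\tau_D(\Sigma)-\tau_{D_0}(\Sigma)|>0.$$

Choose faithful models on $D$ whose parameters converge to those that represent $\Sigma$ on $D$. Their effects $\tau_i$ converge to $\tau_D(\Sigma)$. For fixed $N$, their sampling laws converge in total variation to the law under $\Sigma$.

Under $\Sigma$, a valid interval therefore contains $\tau_i$ with probability at least $1-\alpha-o(1)$. It also contains $\tau_{D_0}(\Sigma)$ with probability at least $1-\alpha$. For large $i$ these two values are at least $\delta$ apart. Letting $i\to\infty$ proves the claim. ∎

**Proof of Proposition 1.** Let
$$\mathcal P=\{\mathrm{pa}_D(X):\ C\in\mathcal L_j,\ D\in[C],\ w(D)\le k\}.$$
Each such $D$ is within budget and carries a model with covariance $\Sigma$. Conversely, take a model with covariance $\Sigma$ that is within budget through an order $\pi$. By (1), its effect is $\beta(\mathrm{pa}_{\hat C_\pi}(X);\Sigma)$. This parent set lies in $\mathcal P$ by Theorem 1(b).

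For disjoint $I,O\subseteq V\setminus\{X\}$, run the recursion of Appendix C with $\mathcal S=\{S:I\subseteq S,\ O\cap S=\emptyset\}$. Here $h(\Pi,Q)$ is infinite if $O$ meets $\Pi$ or $I\not\subseteq\Pi\cup Q$, and is a single minimum cut otherwise. This decides in time $(2n^3)^jn^{O(1)}$ whether $\mathcal P$ meets $\mathcal S$.

Now assign the vertices to $I$ or $O$ one at a time by depth-first search, entering a branch only if it passes this test. Every branch entered leads to an output. Each member of $\mathcal P$ is produced once, with $O(n)$ tests between outputs. ∎
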